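# Mixing time profiles of graphlet random walks

Claude

*Autonomous unpublished manuscript*

*Keywords:* Graph algorithms; Motif mining; Random walks; Conductance

**Abstract.** The $k$-graphlet walk moves among the connected induced $k$-node subgraphs of a graph. It can be about $\rho^{k-1}$ times slower than the ordinary walk, where $\rho$ is the ratio of maximum to minimum degree. For every fixed $K$, we determine which powers of $\rho$ can occur simultaneously as the ratios between the mixing times for $k=1,\dots,K$. The answer is exact up to factors logarithmic in the size of the graph, and up to constants for conductances and relaxation times. To this precision, the graphlet walk can be $\rho^{k-1}$ times *faster* than the ordinary walk, and no more. The $K$ mixing times can come in any order. One size can be slower than both adjacent sizes by a factor $\rho$, but two sizes only by $\sqrt\rho$. We also show that a polynomial speed-up occurs, with high probability, on the giant component of hyperbolic random graphs with degree exponent between $(3+\sqrt5)/2$ and $3$.

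## 1. Introduction

A $k$-graphlet of a graph $G$ is a connected induced subgraph on $k$ nodes. Graphlets are often sampled by a random walk on the graph $\mathcal G_k$ whose vertices are the $k$-graphlets and whose edges exchange one node for another [1–3]. The cost of this method is governed by the mixing time $t(\mathcal G_k)$. Several algorithms collect $k$-graphlets while walking on $\mathcal G_j$ for a smaller $j$, possibly on $\mathcal G_1=G$ itself [2,3]. To choose among these walks, one needs to know how their mixing times compare on the same graph.

Let $G$ have $n$ nodes, maximum degree $\Delta$ and minimum degree $\delta$. Let $\rho=\max\{2,\Delta/\delta\}$, and let $k$ be fixed. Bounds on $t(\mathcal G_k)$ in terms of size, degrees and diameter appear in [4,5]. Agostini, Bressan and Haddadan [6] first compared $\mathcal G_k$ with $G$. They showed that the conductance drops by a factor $O(\Delta^{k-1})$ at most, and they built graphs with $t(\mathcal G_k)/t(G)=\Omega(\Delta^{k-1}/\delta^k)$. Bressan [7] then showed that the largest possible value of $t(\mathcal G_k)/t(G)$ is $\rho^{k-1}$ up to logarithmic factors, by proving that the relaxation time grows by $O(\rho)$ from each size to the next. His proof requires adjacent graphlets to have a connected intersection, so it does not cover the walk of [6]. These results concern the largest slowdown. They leave open whether larger graphlets can mix faster, and whether the mixing times obey any other relation.

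We answer both questions by finding all relations between $\rho$ and the ratios of $t(\mathcal G_1),\dots,t(\mathcal G_K)$, for every fixed $K$. We define a piecewise linear class of *admissible* exponent sequences. Every admissible sequence is realized by a family of graphs (Theorem 1), and every graph has an admissible sequence (Theorem 2). Both theorems hold for the walk of [6] and for that of [7]. They lose constant factors for conductance and relaxation time, and logarithmic factors for mixing time. To the same precision, they imply the following (Section 4).

- The ratio $t(\mathcal G_k)/t(G)$ can be as small as $\rho^{-(k-1)}$, and no smaller.
- The times $t(\mathcal G_1),\dots,t(\mathcal G_K)$ can come in any order.
- One walk $\mathcal G_k$ can be $\rho$ times slower than both $\mathcal G_{k-1}$ and $\mathcal G_{k+1}$. However, in any graph this factor exceeds $\sqrt\rho$ for at most one $k<K$, and the threshold $\sqrt\rho$ is optimal.
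- For $K\le4$, the only constraint is that consecutive times differ by a factor at most $\rho$. For $K=5$ there is exactly one more, which we give explicitly.

The speed-up also occurs in a standard model of social networks. On hyperbolic random graphs with degree exponent between $(3+\sqrt5)/2\approx2.618$ and $3$, the walk for each fixed $k\ge2$ mixes polynomially faster than the ordinary walk (Theorem 4).

The idea of turning a bottleneck of $\mathcal G_k$ into a cut of $G$ comes from [6]. We also use path comparison [8] and Maz'ya's truncation argument [9]. The statement on orderings is modelled on a theorem of Alavi, Malde, Schwenk and Erdős about independent sets [10].

### 1.1. Preliminaries and notation

Fix $K\ge2$ and write $[K]=\{1,\dots,K\}$. The graph $G=(V,E)$ is simple and connected, $n>K$, and $d_v$ is the degree of $v$. Hidden constants depend only on $K$ unless stated otherwise. A tilde, as in $\tilde O$, hides powers of $\log n$. We write $x^+=\max\{x,0\}$.

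We identify a graphlet with its node set and let $\mathcal G_1=G$. For $k\ge2$, two $k$-graphlets are adjacent in $\mathcal G_k$ if they share $k-1$ nodes. One may also require the shared nodes to be connected, as in [7]. Our proofs apply verbatim to both conventions. The mixing time $t(H)$ of a graph $H$ is the time that the lazy simple random walk needs, from the worst start, to come within total variation distance $1/4$ of stationarity.

We treat conductance and relaxation time together, using an exponent $p\in\{1,2\}$.

**Definition 1.** For a real function $f$ on the vertices of a connected graph $H$, let
$$N(f)=\min_{z\in\mathbb R}\sum_x d_x|f(x)-z|^p,\qquad D(f)=\sum_{xy\in E(H)}|f(x)-f(y)|^p .$$
Let $R(H)$ be the maximum of $N(f)/D(f)$ over nonconstant $f$, and let $R_k=R(\mathcal G_k)$.

For $p=1$, $R(H)$ is the inverse of the conductance $\Phi(H)$. For $p=2$, it is half the relaxation time of the lazy walk [11]. In both cases $R(H)\ge1/2$. For $p=2$, the usual spectral bounds [12] give
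$$\Omega(R_k)\le t(\mathcal G_k)\le O(R_k\log n).\tag{1}$$

A *ramp* is a function $c:[K]\to\mathbb R$ with $0\le c(k+1)-c(k)\le1$ for all $k<K$. A *line* is an affine function with slope in $[0,1]$. Given a finite family of lines $(\ell_u)_{u\in I}$ and a set $\emptyset\ne A\subsetneq I$, put
$$\lambda_A(k)=\min\Big\{\max_{u\in A}\ell_u(k),\ \max_{u\notin A}\ell_u(k)\Big\}.$$

**Definition 2.** A function $a:[K]\to\mathbb R$ is *admissible* if, for some family of lines, it is the pointwise maximum of finitely many functions $\lambda_A-c$, where each $c$ is a ramp.

On a logarithmic scale, $\lambda_A$ will be the volume of the smaller side of a cut, and $c$ will be the capacity of the cut.

To compare different sizes, we express every $R_k$ through functions on $V$. A *valley* is a path $P$ in $G$ with $1\le|P|\le K$ edges whose inner nodes have degree at most $m_P$, the smaller of the degrees of its two ends. Its weight is $\omega_k(P)=m_P^{k-|P|}$. In particular, every edge $xy$ is a valley of weight $\min\{d_x,d_y\}^{k-1}\ge1$. For $F:V\to\mathbb R$ let
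$$N_k(F)=\min_z\sum_v d_v^k|F(v)-z|^p,\qquad D_k(F)=\sum_{P}\omega_k(P)\,|F(u_P)-F(v_P)|^p,$$
where $P$ ranges over the valleys and $u_P,v_P$ are the ends of $P$. Let $T_k$ be the maximum of $N_k(F)/D_k(F)$ over nonconstant $F$.

**Lemma 1.** *If $Q$ is a path with $q\ge1$ edges, then the sum of $m_P^{q-|P|}$ over the valleys $P\supseteq Q$ is $O(1)$.*

**Proof.** There are $O(1)$ ways to fix how far $P$ extends beyond each end of $Q$. Extend $Q$ by that many simple random walk steps at each end. Each of the $|P|-q$ steps that produce $P$ leaves an inner node of $P$. So $P$ is produced with probability at least $m_P^{q-|P|}$, and these probabilities sum to at most one. □

**Lemma 2.** *$R_k=\Theta(T_k)$ for every $k\in[K]$.*

We prove Lemma 2 in Section 3.

## 2. Graphs with prescribed mixing times

**Theorem 1.** *Let $a$ be admissible. There is a constant $C$ such that, for every integer $d\ge2$, some connected graph with $\delta=1$, $\Delta=\Theta(d)$ and $n=d^{O(1)}$ satisfies*
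$$R_k=\Theta\big(d^{\,a(k)+C}\big)\qquad\text{for all }k\in[K]\text{ and }p\in\{1,2\}.$$
*In particular, $t(\mathcal G_k)=t(G)\cdot\tilde\Theta(\rho^{a(k)-a(1)})$. The constants may depend on $a$.*

**Proof.** Take lines and ramps that represent $a$. Subtract a constant $C$ from all the ramps, and rename $a+C$ as $a$, so that $a\ge4K$. Then add one constant to all lines and ramps, so that
$$e_{uv}(j):=\min\{\ell_u(j),\ell_v(j)\}-a(j)\ge K$$
for all distinct $u,v\in I$ and all $j\in[K]$. Write $\ell_u(k)=b_u+\sigma_uk$, and note that $e_{uv}(j)\le b_u-3K$.

*The graph.* For each $u\in I$ take a cubic expander $X_u$ on $2\lceil d^{b_u}\rceil$ nodes [13], called a *core*. Attach $\lceil d^{\sigma_u}\rceil$ pendant nodes to each node of $X_u$.

A *$j$-link* between $X_u$ and $X_v$ is built from two complete $d$-ary trees of depth $j-1$. Their roots are joined by an edge, the *bridge*. Each leaf of the first tree is joined to a node of $X_u$ by its own path of $2K+1$ edges, a *tail*. The leaves of the second tree are joined to $X_v$ in the same way.

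For each pair $\{u,v\}$ and each $j\in[K]$, insert $\lceil d^{e_{uv}(j)-j+1}\rceil$ such $j$-links. Together they have between $d^{e_{uv}(j)}$ and $2d^{e_{uv}(j)}$ tails on each side, and we attach these tails to distinct core nodes.

The nodes of $X_u$ have degree $\Theta(d^{\sigma_u})$, the non-leaf tree nodes have degree $d+1$, and all other nodes have degree $1$ or $2$. So $\delta$, $\Delta$ and $n$ are as claimed. Let $Y_u$ consist of $X_u$ and the pendant nodes, tails and trees on its side. These tails and trees have $O(d^{b_u-3K})$ nodes in total, so
$$\sum_{x\in Y_u}d_x^k=\Theta\Big(\sum_{x\in X_u}d_x^k\Big)=\Theta(d^{\ell_u(k)}).\tag{2}$$
By Lemma 2 it suffices to show that $T_k=\Theta(d^{a(k)})$.

*The lower bound.* Choose a term $\lambda_A-c$ of the representation that equals $a$ at $k$. Start with the indicator $F$ of $\bigcup_{u\in A}Y_u$. It changes value only on the bridges of the links that cross from $A$ to $I\setminus A$. In each crossing $j$-link with $j<k$, move the change from the bridge to the middle edges of the $d^{j-1}$ tails on one side.

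By Lemma 1, the valleys through a bridge have total weight $O(d^{k-1})$. The valleys through the middle edge of a tail contain only nodes of degree $2$, so they have total weight $O(1)$. A crossing $j$-link therefore contributes $O(d^{\min\{j,k\}-1})$ to $D_k(F)$. For $u\in A$ and $v\notin A$, the $j$-links between $X_u$ and $X_v$ contribute $O(d^{e_{uv}(j)-(j-k)^+})$ in total. Since $\lambda_A-c\le a$ and $c$ is a ramp,
$$e_{uv}(j)-(j-k)^+\le\lambda_A(j)-a(j)-(j-k)^+\le c(j)-(j-k)^+\le c(k).$$
Hence $D_k(F)=O(d^{c(k)})$. By (2), the cores alone give $N_k(F)=\Omega(d^{\lambda_A(k)})$. Thus $T_k=\Omega(d^{a(k)})$.

*The upper bound.* Let $F$ be arbitrary. Since $X_u$ is an expander, some number $F_u$ satisfies
$$\sum_{x\in X_u}|F(x)-F_u|^p=O(D_k(F)).\tag{3}$$
Join each node of $Y_u$ to $X_u$ by a path of length at most $3K$. Every edge and every core node lies on $O(d^{3K})$ of these paths, and $d_x^k=O(d^K)$ for all $x$. Therefore
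$$\sum_{x\in Y_u}d_x^k|F(x)-F_u|^p=O(d^{4K})\,D_k(F).\tag{4}$$

Now let $v$ maximize $\ell_v(k)$, and let $u\ne v$. In each $k$-link between $X_u$ and $X_v$, match the leaves of one tree with those of the other. This gives at least $d^{e_{uv}(k)}=d^{\ell_u(k)-a(k)}$ paths of length $O(1)$ from $X_u$ to $X_v$, with distinct ends. A link edge between two nodes of degree $d+1$ lies on at most $d^{k-1}$ of these paths, and any other edge lies on at most one. So no edge $xy$ is used more than $\omega_k(xy)$ times. Summing along the paths and applying (3) at their ends gives
$$d^{\ell_u(k)-a(k)}|F_u-F_v|^p=O(D_k(F)).\tag{5}$$
Take $z=F_v$ in the definition of $N_k$. Then (2), (4) and (5) give $N_k(F)=O(d^{4K}+d^{a(k)})D_k(F)$. Since $a\ge4K$, this proves $T_k=O(d^{a(k)})$. The claim on mixing times follows from (1). □

## 3. A matching constraint on the mixing times

In this section we show that no other exponents occur.

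**Theorem 2.** *For every connected $G$ with $n>K$ and each $p\in\{1,2\}$, there is an admissible $a$ such that $R_k=\Theta(\rho^{a(k)})$ for all $k\in[K]$. The constants depend only on $K$.*

We first prove Lemma 2, which needs one auxiliary result. Let $k\ge2$. Call a node *heavy* if its degree is at least $4K$, and *light* otherwise. Let $\mathcal B(v)$ be the set of $k$-graphlets that can be listed as $v=v_1,\dots,v_k$ so that each node after the first is adjacent to an earlier node of degree at most $d_v$. Then $|\mathcal B(v)|=O(d_v^{k-1})$.

For a function $f$ on $\mathcal G_k$, let $D^v(f)$ be the part of $D(f)$ that comes from edges $gg'$ with $v\in g\cap g'$. Note that $\sum_vD^v(f)\le kD(f)$.

**Lemma 3.** *For every $f$ on $\mathcal G_k$ there is $F:V\to\mathbb R$ such that, for all $v$,*
$$d_v\sum_{g\in\mathcal B(v)}|f(g)-F(v)|^p=O(D^v(f)).\tag{6}$$
*If $v$ is light, then also $|f(g)-F(v)|^p=O(D^v(f))$ for every graphlet $g\ni v$.*

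**Proof.** Suppose $v$ is light. Fix a graphlet $g_v\ni v$ and put $F(v)=f(g_v)$. By [6, Lemma 1], any two $k$-graphlets containing $v$ are joined by a path of $k$-graphlets containing $v$, in which consecutive graphlets have connected intersections. Applied within $G[g\cup g_v]$, this gives a path of length $O(1)$ from $g$ to $g_v$. The second claim follows. It implies (6), because $d_v|\mathcal B(v)|=O(1)$.

Suppose $v$ is heavy. Let $F(v)$ be the mean of $f$ on $\mathcal B(v)$, and fix a listing of each $g\in\mathcal B(v)$. For a tuple $y=(y_1,\dots,y_{k-1})$ of distinct neighbors of $v$ outside $g$, the graphlets
$$\{v_1,\dots,v_{k-i}\}\cup\{y_1,\dots,y_i\},\qquad i=0,\dots,k-1,$$
form a path from $g$ to $s_y=\{v,y_1,\dots,y_{k-1}\}$. An edge of this path determines $k+1$ of the $2k-1$ nodes of $(g,y)$, up to $O(1)$ choices of their roles. Each remaining node has $O(d_v)$ choices. Hence
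$$\sum_{g,y}|f(g)-f(s_y)|^p=O(d_v^{k-2})\,D^v(f).$$
For any $g,g'\in\mathcal B(v)$, there are $\Omega(d_v^{k-1})$ tuples $y$ that avoid both. Comparing $f(g)$ and $f(g')$ through these tuples gives
$$\sum_{g,g'\in\mathcal B(v)}|f(g)-f(g')|^p=O(|\mathcal B(v)|/d_v)\,D^v(f).$$
Jensen's inequality now gives (6). □

**Proof of Lemma 2.** For $k=1$ we have $N_1=N$ and $D_1\ge D$. Lemma 1 with $q=1$ gives $D_1=O(D)$, which settles this case.

Let $k\ge2$. Order the nodes by degree, breaking ties in a fixed way, and let $h(g)$ be the highest node of $g$.

*Bounding $R_k$ by $T_k$.* Given $f$, take $F$ from Lemma 3. Every graphlet $g$ lies in $\mathcal B(h(g))$ and has degree $d_g\le k^2d_{h(g)}$ in $\mathcal G_k$. So (6) gives $N(f)=O(D(f)+N_k(F))$.

We claim that $D_k(F)=O(D(f))$. Consider a valley $P$ with ends $u,v$, where $d_u\ge d_v$. There are three cases.

1. Suppose $|P|\ge k$. Slide a window of $k$ consecutive nodes along $P$. This gives a path in $\mathcal G_k$ from $\mathcal B(u)$ to $\mathcal B(v)$. By Lemma 1 with $q=k$, the valleys that use a given edge of $\mathcal G_k$ have total weight $O(1)$. By Lemma 1 with $q=k-1$, the valleys with a given end $w$ and a given window at that end have total weight $O(d_w)$. By (6), the valleys of this case contribute $O(D(f))$.

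2. Suppose $|P|<k$ and $v$ is heavy. Adding neighbors of $v$ to $P$ yields $\Omega(d_v^{k-1-|P|})$ graphlets $g\in\mathcal B(u)\cap\mathcal B(v)$. The term of $P$ is thus at most a constant times
$$\sum_g\big(d_u|f(g)-F(u)|^p+d_v|f(g)-F(v)|^p\big).$$
Each graphlet contains $O(1)$ paths, so (6) again bounds the total by $O(D(f))$.

3. Suppose $|P|<k$ and $v$ is light. Then $\omega_k(P)=O(1)$. Compare $F(u)$ and $F(v)$ through a single graphlet $g\supseteq P$. If $u$ is heavy, form $g$ by adding neighbors of $u$, so that $g\in\mathcal B(u)$. Each graphlet contains $O(1)$ paths, and each light node is an end of $O(1)$ valleys. So the two parts of Lemma 3 bound the total by $O(D(f))$.

This proves the claim, and hence $R_k=O(1+T_k)$. By Lemma 1, the valleys ending at a node $v$ have total weight $O(d_v^k)$. Therefore $D_k=O(N_k)$, so $T_k=\Omega(1)$ and $R_k=O(T_k)$.

*Bounding $T_k$ by $R_k$.* Given $F$, put $f(g)=F(h(g))$. Let $gg'$ be an edge such that $u=h(g)$ is higher than $v=h(g')$. Then $g\cup g'=g'\cup\{u\}$, so some valley $P$ runs from $v$ through $g'$ to $u$. All degrees in $g'$ are at most $d_v$. Given $P$, there are therefore $O(d_v^{k-|P|})$ choices for $g'$, and then at most $k$ choices for $g$. Thus $D(f)=O(D_k(F))$.

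Let $z$ attain the minimum in $N(f)$. We show that
$$\sum_vd_v^k|F(v)-z|^p=O(N(f)+D_k(F)).\tag{7}$$
For a heavy node $v$, consider the $\Theta(d_v^{k-1})$ graphlets $g$ formed by $v$ and $k-1$ of its neighbors. Each has $d_g=\Omega(d_v)$. Its highest node is either $v$ or a neighbor $u$ with $d_u\ge d_v$, and each such $u$ occurs $O(d_v^{k-2})$ times. Summing over these graphlets gives
$$d_v^k|F(v)-z|^p=O\Big(\sum_g d_g|f(g)-z|^p+\sum_{u:\,uv\in E}\omega_k(uv)|F(u)-F(v)|^p\Big).$$
Each graphlet is used by at most $k$ nodes $v$, so the heavy part of the sum obeys (7).

For a light node $v$, fix any graphlet $g\ni v$. Let $x$ be a heavy node closest to $v$ in $g$, or let $x=h(g)$ if $g$ has no heavy node. Compare $F(v)$ with $F(x)$ along a shortest path in $g$. All nodes of this path before $x$ are light. So each edge is used $O(1)$ times, and each heavy $x$ is used $O(d_x)$ times. If $x$ is light, then $F(x)=f(g)$, and $g$ is used at most $k$ times. Together with the bound for heavy nodes, this proves (7).

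It follows that $T_k=O(R_k+1)=O(R_k)$. □

*One cut for each size.* For $U\subseteq V$ put
$$\mu_j(U)=\sum_{v\in U}(d_v/\delta)^j,\qquad M_j(U)=\min\{\mu_j(U),\mu_j(V\setminus U)\}.$$
The next lemma shows that the bottleneck for one size constrains all the other sizes.

**Lemma 4.** *For each $k\in[K]$ there are a set $\emptyset\ne U_k\subsetneq V$ and a ramp $c_k$ such that*
$$T_j=\Omega\big(M_j(U_k)\rho^{-c_k(j)}\big)\ \text{ for all }j\in[K],\qquad T_k=O\big(M_k(U_k)\rho^{-c_k(k)}\big).$$

**Proof.** Let $F$ attain $T_k$, and shift it so that $0$ is a median of $F$ under $\mu_k$. For $i\in\mathbb Z$ define
$$\phi_{i,\pm}=\min\{1,(\pm2^{-i}F-1)^+\}.$$
For any nodes $u,v$, the numbers $2^i|\phi_{i,\pm}(u)-\phi_{i,\pm}(v)|$ sum to $|F(u)-F(v)|$. Hence $\sum_{i,\pm}2^{ip}D_k(\phi_{i,\pm})\le D_k(F)$. If $F(v)\ne0$, then $\phi_{i,\pm}(v)=1$ for some sign and some $i$ with $2^i>|F(v)|/4$. Hence
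$$\sum_{i,\pm}2^{ip}\,\delta^k\mu_k(\{\phi_{i,\pm}=1\})\ge4^{-p}N_k(F)=4^{-p}T_kD_k(F).$$
So one of these functions, call it $\phi$, takes the value $1$ and satisfies
$$\delta^k\mu_k(\{\phi=1\})\ge4^{-p}T_kD_k(\phi).\tag{8}$$
By the choice of the median, $\phi$ vanishes on at least half of the $\mu_k$-mass.

Put $c_k(j)=\log_\rho(D_j(\phi)/\delta^j)$. This is a ramp, since $\omega_{j+1}(P)/\omega_j(P)=m_P\in[\delta,\Delta]$ for every valley $P$.

Let $z_j$ attain the minimum in $N_j(\phi)$. Choose $\theta\in(0,1)$ at distance at least $1/(2K+2)$ from all of $z_1,\dots,z_K$, and put $U_k=\{\phi>\theta\}$. For each $j$, we have $|\phi-z_j|\ge1/(2K+2)$ throughout $U_k$ or throughout its complement. Thus $N_j(\phi)=\Omega(\delta^jM_j(U_k))$, which gives the first bound. The second follows from (8), because $M_k(U_k)\ge\mu_k(\{\phi=1\})$. □

**Proof of Theorem 2.** The sets $U_1,\dots,U_K$ split $V$ into at most $2^K$ nonempty cells. For each cell $S$, the function $x\mapsto\log_\rho\mu_x(S)$ of a real variable is convex, with derivative in $[0,1]$. Its tangents at $1,\dots,K$ are therefore lines, and their maximum agrees with it on $[K]$.

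Take the family of all these tangents, and let $A_k$ index those that come from cells inside $U_k$. Then
$$\rho^{\lambda_{A_k}(j)}\le M_j(U_k)\le2^K\rho^{\lambda_{A_k}(j)}\qquad(j\in[K]).$$
The function $a=\max_k(\lambda_{A_k}-c_k)$ is admissible. Lemma 4 gives $T_j=\Theta(\rho^{a(j)})$ for all $j$, and Lemma 2 completes the proof. □

## 4. Explicit bounds on the mixing times

Call $a$ *Lipschitz* if $|a(k+1)-a(k)|\le1$ for all $k<K$. For $i<k<j$, define the *rise* into $k$ and the *fall* out of $k$ as
$$\alpha=\frac{a(k)-a(i)}{k-i},\qquad\beta=\frac{a(k)-a(j)}{j-k}.$$
If $\alpha+\beta>1$, we call the triple $(i,k,j)$ *sharp*, and we call $k$ a *sharp point*.

**Theorem 3.**

(i) *Every admissible function is Lipschitz. If it has sharp triples $(i,k,j)$ and $(i',k',j')$ with $j\le i'$, then the rise $\alpha$ of the first and the fall $\beta'$ of the second satisfy $\alpha+\beta'\le1$.*

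(ii) *Every Lipschitz function with at most one sharp point is admissible.*

(iii) *For $K=5$, a function with increments $x_k=a(k+1)-a(k)$ is admissible if and only if it is Lipschitz and*
$$\min\{x_1-x_2,\ x_3-x_4,\ x_1-x_4\}\le1.\tag{9}$$
*For $K\le4$, every Lipschitz function is admissible.*

**Proof.** (i) Each $\lambda_A$ is a ramp. So each $\lambda_A-c$ is Lipschitz, and so is their maximum.

Let $(i,k,j)$ be sharp, and let $\lambda_A-c$ be a term that equals $a$ at $k$. Write $\lambda=\lambda_A=\min\{X,Y\}$, where $X$ and $Y$ are the two maxima of lines, named so that $\lambda(i)=X(i)$. Both are convex. Since $c$ is a ramp,
$$\lambda(i)\le\lambda(k)-\alpha(k-i),\qquad\lambda(j)\le\lambda(k)+(1-\beta)(j-k).$$
The chord of $X$ over $[i,k]$ has slope at least $\alpha$, and by convexity so does its chord over $[k,j]$. As $\alpha>1-\beta$, we get $X(j)>\lambda(j)$, and so $\lambda(j)=Y(j)$. The chord of $Y$ over $[k,j]$ then has slope at most $1-\beta$, and so does its chord over $[i,k]$. This gives $Y(i)>X(i)$.

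Consequently, every line of the family that is highest at $i$ belongs to $Y$ and has slope at most $1-\beta$. Every line that is highest at $j$ belongs to $X$ and has slope at least $\alpha$. The slope of a highest line cannot decrease from left to right. Applying this to both triples gives $\alpha\le1-\beta'$.

(ii) Say that a function $\lambda$ *supports* $a$ at $k$ if
$$\lambda(j)-\lambda(k)-(j-k)^+\le a(j)-a(k)\qquad\text{for all }j.$$
In that case the ramp $c(j)=\lambda(k)-a(k)+(j-k)^+$ satisfies $\lambda-c\le a$, with equality at $k$. So it suffices to find one family of lines in which every $k$ is supported by some $\lambda_A$.

The minimum of two lines with slopes $\sigma\ge\sigma'$ that meet at $k$ supports $a$ at $k$ exactly when
$$\text{all rises into }k\text{ are at most }\sigma\text{ and all falls out of }k\text{ are at most }1-\sigma'.\tag{10}$$
If $k$ is not sharp, then (10) holds for some $\sigma=\sigma'\in[0,1]$, so a single line $\ell_u$ supports $a$ at $k$. Such lines can be added far below any given family. This leaves its functions $\lambda_A$ unchanged and gives $\lambda_{\{u\}}=\ell_u$. Hence only the sharp points need attention. A single sharp point is handled by $\sigma=1$ and $\sigma'=0$.

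(iii) Necessity is (i) for the triples $(1,2,3)$ and $(3,4,5)$.

For sufficiency we may assume, by (ii), that there is a sharp point. Let $k$ be a sharp point with the largest value of $a$, and take lines of slopes $1$ and $0$ that meet at $k$. Their minimum supports $a$ at every $k'$ such that $a\ge a(k')$ on the whole interval between $k'$ and $k$. This covers all sharp points unless both $2$ and $4$ are sharp and $a(3)<\min\{a(2),a(4)\}$.

In that case the increments are $\alpha,-\beta,\alpha',-\beta'$, with $\alpha,\beta,\alpha',\beta'\in(0,1]$. The point $3$ is not sharp, since its rises and falls are below $1/2$. There are three possibilities.

- Suppose $\alpha+\beta\le1$. Since $2$ is sharp, the triple $(1,2,5)$ must be sharp. So $(\beta-\alpha'+\beta')/3>1-\alpha\ge\beta$, which gives $\alpha'<1-\beta$. Let $\lambda$ be the minimum of two lines with slopes $1-\beta$ and $0$ that meet at $4$. Then $\lambda-a$ is a ramp, so $a$ is admissible.
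- Suppose $\alpha'+\beta'\le1$. Symmetrically $\beta<1-\alpha'$, and we use lines with slopes $1$ and $\alpha'$ that meet at $2$.
- Otherwise (9) gives $1-\beta<\alpha\le1-\beta'<\alpha'$. Take lines $\ell_1,\dots,\ell_4$ with these four slopes, such that consecutive lines meet at $2$, $3$ and $4$. Then $\lambda_{\{1\}}=\min\{\ell_1,\ell_2\}$ and $\lambda_{\{4\}}=\min\{\ell_3,\ell_4\}$. Since $\beta'<\beta$ and $\alpha<\alpha'$, condition (10) shows that they support $a$ at $2$ and at $4$, respectively.

For $K\le4$, extend $a$ to $[5]$ with zero increments. Then (9) holds, and a restriction of an admissible function is admissible. □

For $K>5$ we do not claim that the conditions in (i) are sufficient. The exact criterion there is Definition 2.

**Corollary 1.** *Let $K$ be fixed and $p\in\{1,2\}$.*

(a) *For $i<j\le K$, every $G$ satisfies $\Omega(\rho^{-(j-i)})\le R_j/R_i\le O(\rho^{j-i})$. Each bound is attained, for all pairs at once, by graphs with arbitrarily large $\rho$.*

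(b) *For every permutation $\pi$ of $[K]$, some graph has $t(\mathcal G_{\pi(1)})<\dots<t(\mathcal G_{\pi(K)})$.*

(c) *For $1<k<K$, let $J_k=R_k/\max\{R_{k-1},R_{k+1}\}$. There is a constant $C_K$ such that, in every $G$, at most one $k$ has $J_k>C_K\sqrt\rho$. For any given $k$, there are graphs with arbitrarily large $\rho$ and $J_k=\Theta(\rho)$. There are also such graphs with $J_k=\Theta(\sqrt\rho)$ for all even $k$ at once.*

**Proof.** The bounds in (a) follow from Theorem 2 and the Lipschitz property.

If $C_K$ is large enough, $J_k>C_K\sqrt\rho$ forces $a(k)-a(k\pm1)>1/2$ in Theorem 2. Two such indices cannot be consecutive, so they would violate Theorem 3(i).

All the examples come from Theorem 1 and Theorem 3(ii). For (a), take $a(k)=k$ or $a(k)=-k$. For (b), take $a(\pi(i))=i/(2K)$ and let $d$ be large. For (c), take the indicator of $\{k\}$, or half the indicator of the even numbers. □

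With $p=1$, part (a) says that $\Phi(\mathcal G_k)/\Phi(G)$ lies between $\Omega(\rho^{-(k-1)})$ and $O(\rho^{k-1})$. So for fixed $k$, the conductance bound of [6] holds with $\rho$ in place of $\Delta$, and its exponent cannot be improved.

## 5. A speed-up on hyperbolic random graphs

We use the Poissonized hyperbolic random graph of [14], with $n$ expected nodes and fixed degree exponent $\gamma+1$, where $1<\gamma<2$. The parameter called $\alpha$ in [14] is $\gamma/2$. Let $G$ be the giant component. Constants in this section may depend on the parameters of the model.

**Theorem 4.** *For every fixed $k\ge2$, with probability tending to one,*
$$t(\mathcal G_k)=\tilde O(n^{1/\gamma})\qquad\text{and}\qquad t(\mathcal G_k)/t(G)=\tilde O(n^{1+1/\gamma-\gamma}).$$
*The last exponent is negative when $\gamma>(1+\sqrt5)/2$.*

**Proof.** The nodes lie in a hyperbolic disk of radius $r^*=2\log n+O(1)$. Give a node $v$ at radius $r_v$ the weight $w_v=e^{(r^*-r_v)/2}\ge1$, and let $W=n^{1/\gamma}$. The following known facts hold with probability tending to one; see [14, Sections 1 and 3] and, for the diameter, [15].

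- All weights are at most $W\log n$, and $d_v=\tilde\Theta(w_v)$ for all $v\in G$.
- For some constants $c_1,c_2>0$, nodes $u,v$ are adjacent if their angular distance is at most $c_1w_uw_v/n$, and only if it is at most $c_2w_uw_v/n$.
- $G$ contains all nodes of radius at most $r^*/2$, has diameter $\tilde O(1)$, and satisfies $\Phi(G)=\tilde O(n^{1-\gamma})$.

The last fact gives $t(G)=\tilde\Omega(n^{\gamma-1})$, so it remains to bound $t(\mathcal G_k)$.

Let layer $i$ consist of the nodes with weight in $[2^i,2^{i+1})$, and put $\theta_i=2^{\gamma i}\log^2n/n$. For $2^i\le W\log n$, the number of nodes of layer $i$ in an arc of angle $\theta$ is Poisson with mean $\Theta(\theta n2^{-\gamma i})$. By Chernoff and union bounds, with probability tending to one, every such arc contains $\tilde O(1+\theta/\theta_i)$ nodes of layer $i$. By the same bounds, if $\theta_i\le1$, every arc of angle $\theta_i$ contains at least one.

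Let $i_1$ be the last layer with $\theta_{i_1}\le1$, so that $2^{i_1}=\tilde\Theta(W)$. Since $\gamma<2$, the layers from $i_1$ upward form a clique. Fix a node $o$ in it. For the same reason there is $i_0$, with $2^{i_0}=\tilde O(1)$, such that for $i_0\le i<i_1$ every node of layer $i$ is adjacent to the angularly nearest node of layer $i+1$.

Route each $v\in G$ to $o$ as follows, moving toward the center as in [14]. First take a shortest path to the set of nodes in layers $i_0$ and above. Then move repeatedly to the angularly nearest node of the next layer, until the clique is reached. Finally, step to $o$. Every route has length $\tilde O(1)$.

Suppose the route of $v$ steps from $x$ to $y$. Then $w_v=\tilde O(w_x)$ and $w_x=\tilde O(w_y)$. Before reaching $x$, the first stage covers an angle $\tilde O(w_x/n)$ and the second covers an angle $\tilde O(w_x^\gamma/n)$. Since $k>\gamma$, the sum of $d_v^k$ over all such $v$ is at most
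$$\sum_{i:\ 2^i=\tilde O(w_x)}2^{ik}\cdot\tilde O\big(1+w_x^\gamma2^{-\gamma i}\big)=\tilde O(w_x^k)=\tilde O(W)\,\omega_k(xy).$$
Take $p=2$ and $K=k$. Cauchy–Schwarz along the routes gives
$$\sum_vd_v^k(F(v)-F(o))^2=\tilde O(W)\,D_k(F)$$
for every $F$. Thus $T_k=\tilde O(W)$, and Lemma 2 and (1) finish the proof. □
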